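\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\so}{O^*}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Tucker Decomposition Has No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a Tucker decomposition by least squares is a nonconvex problem. Frandsen and Ge proved that when an exact decomposition exists and a balancing regularizer is added, every local minimum is global, and local search finds an approximate optimum in polynomial time. We give short, self-contained proofs of both theorems. For the first, one explicit curve replaces the case analysis of saddle points of orders two, three and four. For the second, a variant of this curve gives a deterministic algorithm whose analysis needs no Hessians, subspace perturbation theorems or anti-concentration inequalities.
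\end{abstract}

\section{Introduction}

A Tucker decomposition \citep{tucker} writes a tensor $\ten T\in\R^{d\times d\times d}$ as $\ten S(\bm A,\bm B,\bm C)$, a core $\ten S\in\R^{r\times r\times r}$ multiplied along its three modes by factors $\bm A,\bm B,\bm C\in\R^{r\times d}$. An exact decomposition can be obtained from singular value decompositions of $\ten T$ \citep{hosvd}. One can also look for it by local search on the loss
\[
L=\|\ten S(\bm A,\bm B,\bm C)-\ten T\|^2 .
\]
\citet{fg} justified the second approach. They added a regularizer $R$ that balances the core against the factors, and showed that all local minima of $f=L+\lambda R$ have value zero. They also designed a polynomial time local search algorithm for $f$. In this paper we reprove these two results (Theorems~\ref{thm:exact} and~\ref{thm:robust}) for the same objective.

The difficulty lies at points where the factors are rank deficient. There the loss may be flat up to fourth order, and a move that lowers $L$ may raise $R$ by more. Frandsen and Ge move along straight lines in parameter space. A step of length $t$ may then gain only about $t^4$, while their general bound on its cost in $R$ is also $O(t^4)$. They give separate constructions for one, two and three missing directions, the last relying on an exact cancellation in $R$, and a fourth construction for factors of full rank.

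We move the factors and the core at different speeds. Every zero singular value of the factors is raised to $t$, and the core moves by only $O(t^2)$. This is enough to carry the represented tensor a fraction $t^5$ of the way to $\ten T$, and it costs only $O(t^8)$ in the regularizer. The resulting identity
\[
f(\bm x_t)=(1-t^5)^2f(\bm x)+O(t^8)
\]
replaces all four constructions. The saving is larger for the algorithm. Its original analysis has thirteen further lemmas, and uses Wedin's theorem, the Carbery--Wright inequality and an algorithm for second order stationary points. Ours has four further lemmas and uses none of these tools.

Several ingredients come from earlier work. The two preparatory facts about critical points (Lemmas~\ref{lem:balance} and~\ref{lem:rows}) are due to Frandsen and Ge, and we prove them in condensed form. Correcting the core through pseudoinverses is their argument for factors of full rank. Perturbing rank deficient factors without changing their product is a standard device for deep linear networks \citep{kawaguchi,lu,laurent}. In that setting the perturbed point is again a local minimum. This reasoning is unavailable here, because the perturbation increases $R$; our contribution is the choice of speeds that makes the increase negligible. Recently, \citet{furman} proved for all tree tensor networks with realizable targets that minimum-norm local minima of the unregularized loss are global. That statement does not by itself give Theorem~\ref{thm:exact}, since a local minimum of $L+\lambda R$ is not known in advance to be a local minimum of $L$. Our proofs use only standard linear algebra and calculus.

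\section{Preliminaries}

\subsection{Tensor Notation}

The norm $\|\cdot\|$ is always the Euclidean (Frobenius) norm. For a matrix $\bm M$, we write $\col\bm M$ for its column span and $\bm M^+$ for its pseudoinverse. Recall that $\col(\bm M\bm M^\top)=\col\bm M$, and that $\bm M\bm M^+$ and $\bm M^+\bm M$ are the orthogonal projections onto the column span and the row span. Define
\[
[\ten S(\bm A,\bm B,\bm C)]_{ijk}=\sum_{i',j',k'}\ten S_{i'j'k'}\bm A_{i'i}\bm B_{j'j}\bm C_{k'k},
\]
and let $\ten S_{(m)}$ be the flattening of $\ten S$ whose rows are indexed by mode $m$. Then
\[
\ten S(\bm A,\bm B,\bm C)(\bm A',\bm B',\bm C')=\ten S(\bm A\bm A',\bm B\bm B',\bm C\bm C'),
\qquad
\ten S(\bm A,\bm B,\bm C)_{(1)}=\bm A^\top\ten S_{(1)}(\bm B\otimes\bm C).
\]

\subsection{Optimization Problem}

Let $r\le d$, and let $\ten T\in\R^{d\times d\times d}$ be a tensor whose three flattenings have rank at most $r$. (Frandsen and Ge take the ranks to be exactly $r$.) For $m=1,2,3$, fix an $r$-dimensional subspace $U_m\supseteq\col\ten T_{(m)}$, and let $\bm P_m$ be the orthogonal projection onto it.

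For a point $\bm x=(\ten S,\bm A,\bm B,\bm C)$, put $\ten X=\ten S(\bm A,\bm B,\bm C)$ and
\[
\bm D_1=\bm A\bm A^\top-\ten S_{(1)}\ten S_{(1)}^\top,\qquad
\bm D_2=\bm B\bm B^\top-\ten S_{(2)}\ten S_{(2)}^\top,\qquad
\bm D_3=\bm C\bm C^\top-\ten S_{(3)}\ten S_{(3)}^\top .
\]
The objective is
\[
f=L+\lambda R,\qquad L=\|\ten X-\ten T\|^2,\qquad R=\left(\|\bm D_1\|^2+\|\bm D_2\|^2+\|\bm D_3\|^2\right)^2 .
\]
We call $\bm x$ \emph{balanced} if $R(\bm x)=0$. As a function of $\bm A$, the loss is the least squares objective $\|\bm A^\top\bm M-\ten T_{(1)}\|^2$ with $\bm M=\ten S_{(1)}(\bm B\otimes\bm C)$, so
\begin{equation}\label{eq:normal}
\tfrac12(\nabla_{\bm A}L)^\top=\bm A^\top\bm M\bm M^\top-\ten T_{(1)}\bm M^\top .
\end{equation}

\section{Characterization of Local Minima}
\label{sec:landscape}

This section contains the entire proof of the main theorem.

\begin{theorem}[\citealp{fg}, Theorem 1]\label{thm:exact}
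Let $\lambda>0$. If $\bm x$ is a local minimum of $f$, then $f(\bm x)=0$.
\end{theorem}

There are three steps. We show that a critical point is balanced, and then that the rows of its factors lie in $U_1,U_2,U_3$. From any point with these two properties, we move $\ten X$ straight toward $\ten T$.

\subsection{Balancing the Core and the Factors}

We state the first step as a pair of inequalities, so that it can be reused in Section~\ref{sec:algorithm}.

\begin{lemma}\label{lem:balance}
At every point, $\|\nabla L\|\le\|\nabla f\|$ and $8\lambda R\le\|\bm x\|\,\|\nabla f\|$. In particular, a critical point of $f$ is balanced and satisfies $\nabla L=\bm 0$.
\end{lemma}

\begin{proof}
The tensor $\ten X$, and hence $L$, is constant along the curve
\[
\theta\mapsto\left(\ten S(e^{-\theta\bm D_1},e^{-\theta\bm D_2},e^{-\theta\bm D_3}),\ e^{\theta\bm D_1}\bm A,\ e^{\theta\bm D_2}\bm B,\ e^{\theta\bm D_3}\bm C\right).
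\]
Its velocity at $\theta=0$ is
\[
\big(-\ten S(\bm D_1,\bm I,\bm I)-\ten S(\bm I,\bm D_2,\bm I)-\ten S(\bm I,\bm I,\bm D_3),\ \bm D_1\bm A,\ \bm D_2\bm B,\ \bm D_3\bm C\big)=\tfrac14\nabla\sum_m\|\bm D_m\|^2,
\]
and $\nabla R$ is a multiple of this vector. So $\nabla L\perp\nabla R$, and both $\|\nabla L\|$ and $\lambda\|\nabla R\|$ are at most $\|\nabla f\|$. Since $R$ is homogeneous of degree $8$, we have $8R=\langle\bm x,\nabla R\rangle\le\|\bm x\|\,\|\nabla R\|$.
\end{proof}

\subsection{Locating the Factors}

The second step is read off from the normal equations.

\begin{lemma}\label{lem:rows}
If $\bm x$ is balanced and $\nabla L=\bm 0$, then the rows of $\bm A,\bm B,\bm C$ lie in $U_1,U_2,U_3$ respectively.
\end{lemma}

\begin{proof}
By balance, $\bm A,\bm B,\bm C$ have the same column spans as $\ten S_{(1)},\ten S_{(2)},\ten S_{(3)}$. Hence $\bm M(\bm B^+\otimes\bm C^+)=\ten S(\bm I,\bm B\bm B^+,\bm C\bm C^+)_{(1)}=\ten S_{(1)}$, and so $\col\bm M=\col\ten S_{(1)}=\col\bm A$. Now \eqref{eq:normal} gives
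\[
\col\bm A^\top=\col(\bm A^\top\bm A)=\col(\bm A^\top\bm M\bm M^\top)=\col(\ten T_{(1)}\bm M^\top)\subseteq U_1 .
\]
The other two modes are symmetric.
\end{proof}

\subsection{Moving Straight Toward the Target}

The last step makes no assumption on the ranks of the factors.

\begin{lemma}\label{lem:curve}
Suppose $\bm x$ is balanced and the rows of $\bm A,\bm B,\bm C$ lie in $U_1,U_2,U_3$. Then there are points $\bm x_t$ such that, as $t\downarrow0$, we have $\bm x_t\to\bm x$ and $f(\bm x_t)=(1-t^5)^2f(\bm x)+O(t^8)$.
\end{lemma}

\begin{proof}
Take a singular value decomposition $\bm A=\sum_{i=1}^r\alpha_i\bm u_i\bm v_i^\top$ in which the $\bm v_i$ form an orthonormal basis of $U_1$. Let $\bm A_t$ be the result of replacing each zero $\alpha_i$ by $t$. Then
\[
\bm A_t\bm A_t^\top=\bm A\bm A^\top+O(t^2),\qquad \bm A_t^+=O(1/t),\qquad \bm A_t^+\bm A_t=\bm P_1 .
\]
Define $\bm B_t,\bm C_t$ in the same way, and let $\bm x_t=(\ten S_t,\bm A_t,\bm B_t,\bm C_t)$, where
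\[
\ten S_t=\ten S+t^5\,(\ten T-\ten X)(\bm A_t^+,\bm B_t^+,\bm C_t^+)=\ten S+O(t^2).
\]
Thus $\bm x_t\to\bm x$. Each $\bm D_m$ is $O(t^2)$ at $\bm x_t$, so $R(\bm x_t)=O(t^8)$.

If $\alpha_i=0$, balance gives $\|\ten S_{(1)}^\top\bm u_i\|=\|\bm A^\top\bm u_i\|=0$. So $(\bm A_t-\bm A)^\top\ten S_{(1)}=\bm 0$, and likewise in the other modes, which means that $\ten S(\bm A_t,\bm B_t,\bm C_t)=\ten X$. The projections $\bm P_m$ fix both $\ten T$ and $\ten X$, so
\[
\ten S_t(\bm A_t,\bm B_t,\bm C_t)=\ten X+t^5(\ten T-\ten X)(\bm P_1,\bm P_2,\bm P_3)=\ten X+t^5(\ten T-\ten X).
\]
Therefore $L(\bm x_t)=(1-t^5)^2L(\bm x)=(1-t^5)^2f(\bm x)$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A local minimum $\bm x$ is a critical point, so by Lemmas~\ref{lem:balance} and~\ref{lem:rows} it satisfies the hypotheses of Lemma~\ref{lem:curve}. For small $t>0$ we get $0\le f(\bm x_t)-f(\bm x)=-2t^5f(\bm x)+O(t^8)$. This forces $f(\bm x)=0$.
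\end{proof}

\section{Escaping from Saddle Points in Polynomial Time}
\label{sec:algorithm}

The curve of Lemma~\ref{lem:curve} uses the subspaces $U_m$, which a local search algorithm does not know. To avoid them, we use the same speeds to change just one entry of $\ten X$ by $\pm t^5$, and try every entry. These candidate moves depend only on $t$ and the current point. Combining them with gradient descent gives Algorithm~\ref{alg:local}, which is deterministic and sees $\ten T$ only through values and gradients of $f$.

\begin{theorem}\label{thm:robust}
There is an absolute constant $q$ with the following property. Let $\|\ten T\|=1$, $\lambda>0$ and $0<\epsilon\le1$. For an initial point $\bm x_0$, put $N=d+\lambda+1/\lambda+f(\bm x_0)$, and let $0<t\le\sqrt\epsilon\,N^{-q}$. Then Algorithm~\ref{alg:local} reaches a point with $f\le\epsilon$ in at most $2f(\bm x_0)\,t^{-105}$ steps. Each step decreases $f$, has length at most $N^{O(1)}t$, and takes $\mathrm{poly}(d)$ time.
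\end{theorem}

With $\lambda=1/(16r^4)$, $f(\bm x_0)=O(1)$ and $t=\sqrt\epsilon\,N^{-q}$, the total time is $\mathrm{poly}(d,r,1/\epsilon)$. This is Theorem~2 of \citet{fg}. We count real arithmetic operations and, as their algorithm also does, use the singular value decomposition of the current factors as a polynomial time primitive. The exponents are not optimized.

In this section $\so(\cdot)$ hides a factor $N^{O(1)}$ whose exponent is absolute and independent of $q$. We choose $q$ last, so large that each of the finitely many quantities $\so(t)$ below is less than $\rho=\sqrt{\epsilon/(2d^3)}<1$.

\subsection{Bounded Sublevel Sets}

Let $\bm Q\in\R^{r\times r}$ and $\bm V\in\R^{d\times d}$ be orthogonal. Replacing $\bm A,\ten S,\ten T$ by $\bm Q^\top\bm A\bm V$, $\ten S(\bm Q,\bm I,\bm I)$, $\ten T(\bm V,\bm I,\bm I)$ is an isometric change of coordinates that preserves $L$ and $R$. The same holds in the other modes. So at any given point we may use \emph{singular coordinates}, in which
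\[
\bm A=\begin{pmatrix}\diag(\alpha)&\bm 0\end{pmatrix},\qquad
\bm B=\begin{pmatrix}\diag(\beta)&\bm 0\end{pmatrix},\qquad
\bm C=\begin{pmatrix}\diag(\gamma)&\bm 0\end{pmatrix},
\]
with the singular values in nonincreasing order. Then $\ten X_{ijk}=\alpha_i\beta_j\gamma_k\ten S_{ijk}$ for $i,j,k\le r$, and all other entries of $\ten X$ vanish. Put $\eta=R^{1/4}$, so that $\|\bm D_m\|\le\eta$. The diagonal of $\bm D_1$ gives
\begin{equation}\label{eq:slice}
\Big|\alpha_i^2-\sum_{j,k}\ten S_{ijk}^2\Big|\le\eta,
\end{equation}
and similarly for $\beta_j$ and $\gamma_k$.

\begin{lemma}\label{lem:bounded}
There is $K=\so(1)$ such that $f(\bm x)\le f(\bm x_0)$ implies $\|\bm x\|\le K$.
\end{lemma}

\begin{proof}
The hypothesis gives $\eta=\so(1)$ and $\|\ten X\|=\so(1)$. If $\ten S_{ijk}^2\ge2\eta$, then $\alpha_i^2,\beta_j^2,\gamma_k^2\ge\ten S_{ijk}^2/2$ by \eqref{eq:slice}, and so $\ten S_{ijk}^8\le8\ten X_{ijk}^2$. Hence every entry of $\ten S$ is $\so(1)$. By \eqref{eq:slice}, so are the singular values of the factors.
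\end{proof}

The maps $\ten X$, $\bm D_m$, $f$ and $\nabla f$ are polynomials of degree at most $8$ in $O(d^3)$ variables, with coefficients $\so(1)$. On the ball of radius $K+1$, their norms and Lipschitz constants are therefore $\so(1)$. Every move below starts in the sublevel set and has length $\so(t)<1$, so it stays in this ball.

\subsection{Main Step: Changing One Entry}

Call $\bm x$ \emph{nearly critical} if $f(\bm x)\le f(\bm x_0)$ and $\|\nabla f(\bm x)\|\le t^{52}$. By Lemmas~\ref{lem:balance} and~\ref{lem:bounded}, such a point has
\begin{equation}\label{eq:near}
\|\nabla L\|\le t^{52},\qquad \eta=\so(t^{13}).
\end{equation}
In singular coordinates, call an index $i\in\{1,\dots,d\}$ of the first mode \emph{available} if $i\le r$ or $\alpha_r\le t^6$. Thus either some row of $\bm A$ is already a multiple of the standard basis vector $\bm e_i^\top$, or the last row is small enough to be reassigned. Use $\beta_r$ and $\gamma_r$ in the same way for the other modes, and call $(i,j,k)$ available if all three indices are.

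\begin{lemma}\label{lem:main}
Let $\bm x$ be nearly critical with $f(\bm x)>\epsilon$. For some available triple and some sign, Algorithm~\ref{alg:move} returns a point $\bm x'$ with $f(\bm x')\le f(\bm x)-t^6$.
\end{lemma}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE point $\bm x$ in singular coordinates, available triple $(i,j,k)$, sign $s\in\{-1,1\}$; write $i'=\min(i,r)$, $j'=\min(j,r)$, $k'=\min(k,r)$
\STATE If $i>r$, set $\alpha_r$ to zero. Do the same in the other two modes.
\STATE If $\alpha_{i'}<t$, multiply the slice $\ten S_{i',:,:}$ by $\alpha_{i'}/t$ and replace row $i'$ of $\bm A$ by $t\bm e_i^\top$. Do the same in the other two modes, in turn.
\STATE Rows $i',j',k'$ of $\bm A,\bm B,\bm C$ are now $a\bm e_i^\top,b\bm e_j^\top,c\bm e_k^\top$ with $a,b,c\ge t$. Add $st^5/(abc)$ to $\ten S_{i'j'k'}$ and return the resulting point $\bm x'$.
\end{algorithmic}
\caption{Changing one entry of the represented tensor\label{alg:move}}
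\end{algorithm}

The proof needs two facts. The first describes the effect of a move.

\begin{lemma}\label{lem:move}
If $\bm x$ is nearly critical, then every output $\bm x'$ of Algorithm~\ref{alg:move} has $\|\bm x'-\bm x\|=\so(t)$ and $R(\bm x')=\so(t^8)$, and represents a tensor
\[
\ten X'=\ten X+st^5\,\bm e_i\otimes\bm e_j\otimes\bm e_k+\so(t^6).
\]
\end{lemma}

\begin{proof}
We follow the three lines and check that all $\bm D_m$ remain $\so(t^2)$, as they are initially by \eqref{eq:near}. Line~1 moves the point by $O(t^6)$, so it changes $\ten X$ and the $\bm D_m$ by $\so(t^6)$. Afterwards row $i'$ of $\bm A$ equals $\alpha_{i'}\bm e_i^\top$, whether or not $i\le r$.

Suppose line~2 acts in the first mode, and let $\bm Z=\ten S_{i',:,:}$ be the slice before scaling. The tensor product of row $i'$ with this slice is preserved, and hence so is $\ten X$. Since $\|\bm Z\|^2\le\alpha_{i'}^2+\|\bm D_1\|=\so(t^2)$, the point moves by $\so(t)$. The slice enters $\bm D_2$ and $\bm D_3$ only through the summands $-\bm Z\bm Z^\top$ and $-\bm Z^\top\bm Z$, so these two matrices change by $\so(t^2)$. The matrix $\bm A\bm A^\top$ stays diagonal, so each off-diagonal entry of $\bm D_1$ is unchanged or multiplied by $\alpha_{i'}/t<1$. The only diagonal entry that changes becomes $t^2-(\alpha_{i'}/t)^2\|\bm Z\|^2=\so(t^2)$. The same reasoning then applies to the other two modes.

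Line~3 adds exactly $st^5\,\bm e_i\otimes\bm e_j\otimes\bm e_k$ to $\ten X$. It moves the point by at most $t^2$, so it changes the $\bm D_m$ by $\so(t^2)$.
\end{proof}

The second fact says that $\ten T$ is negligible at unavailable indices. It is a quantitative form of Lemma~\ref{lem:rows} for a factor of full rank, and takes the place of Lemmas~14--16 of \citet{fg}.

\begin{lemma}\label{lem:available}
If $\bm x$ is nearly critical and $\alpha_r>t^6$, then $|\ten T_{ijk}|=\so(t^{10})$ whenever $i>r$. The analogous statements hold in the other modes.
\end{lemma}

\begin{proof}
We first bound the least singular value of $\bm M$. Let $\bm u\in\R^r$ be a unit vector and put $\bm Y_{jk}=\sum_i\bm u_i\ten S_{ijk}$. By \eqref{eq:near},
\[
\|\bm Y\|^2=\|\ten S_{(1)}^\top\bm u\|^2\ge\|\bm A^\top\bm u\|^2-\eta\ge t^{12}/2,
\]
so some entry has $\bm Y_{jk}^2\ge t^{12}/(2r^2)\ge2\eta$. By Cauchy--Schwarz and \eqref{eq:slice}, $\bm Y_{jk}^2\le\sum_i\ten S_{ijk}^2\le\min(\beta_j^2,\gamma_k^2)+\eta$, whence $\beta_j\gamma_k\ge\bm Y_{jk}^2/2$. As $\beta_j\gamma_k\bm Y_{jk}$ is an entry of $\bm M^\top\bm u$, we get $\|\bm M^\top\bm u\|^2\ge\bm Y_{jk}^6/4\ge t^{36}/(32r^6)$.

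Thus $(\bm M\bm M^\top)^{-1}=\so(t^{-36})$, and \eqref{eq:normal} and \eqref{eq:near} give
\[
\bm A^\top=\ten T_{(1)}\bm M^\top(\bm M\bm M^\top)^{-1}+\so(t^{16}).
\]
Column $i$ of $\bm A^\top$ is $\alpha_i\bm e_i$ with $\alpha_i>t^6$, so $\|(\bm I-\bm P_1)\bm e_i\|=\so(t^{10})$ for $i\le r$. Since $\bm P_1$ has trace $r$,
\[
\sum_{i>r}\|\bm P_1\bm e_i\|^2=r-\sum_{i\le r}\|\bm P_1\bm e_i\|^2=\sum_{i\le r}\|(\bm I-\bm P_1)\bm e_i\|^2=\so(t^{20}).
\]
Finally, row $i$ of $\ten T_{(1)}$ equals $(\bm P_1\bm e_i)^\top\ten T_{(1)}$, so its norm is at most $\|\bm P_1\bm e_i\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By \eqref{eq:near} we have $\lambda R=\so(t^{52})\le\rho^2\le\epsilon/2$, so $L>\epsilon/2$. Hence some entry satisfies $|\ten T_{ijk}-\ten X_{ijk}|\ge\rho$. This triple is available, for otherwise $\ten X_{ijk}=0$ and, by Lemma~\ref{lem:available}, $|\ten T_{ijk}|<\rho$. Let $s$ be the sign of $\ten T_{ijk}-\ten X_{ijk}$. Expanding $\|\ten X'-\ten T\|^2$ with Lemma~\ref{lem:move}, we obtain
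\[
f(\bm x')\le L(\bm x)-2\rho t^5+\so(t^6)\le f(\bm x)-t^6.\qedhere
\]
\end{proof}

\subsection{Algorithm Description and Proof of Theorem~\ref{thm:robust}}

The algorithm follows the gradient while it is large, and otherwise takes the best candidate move.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE initial point $\bm x=\bm x_0$, accuracy $\epsilon$, step size $t$
\WHILE{$f(\bm x)>\epsilon$}
\IF{$\|\nabla f(\bm x)\|>t^{52}$}
\STATE Replace $\bm x$ by $\bm x-t\nabla f(\bm x)$.
\ELSE
\STATE Write $\bm x$ in singular coordinates and run Algorithm~\ref{alg:move} for each available triple and each sign.
\STATE Rotate the outputs back, and replace $\bm x$ by one with the least value of $f$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\caption{Deterministic local search\label{alg:local}}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Suppose inductively that the current point has $\epsilon<f(\bm x)\le f(\bm x_0)$. A gradient step has length $\so(t)$, and $\nabla f$ has Lipschitz constant $\so(1)\le1/t$ along it. By Taylor's theorem, it lowers $f$ by at least $t\|\nabla f(\bm x)\|^2/2\ge t^{105}/2$. In the other branch $\bm x$ is nearly critical. That step has length $\so(t)$ by Lemma~\ref{lem:move}, and lowers $f$ by at least $t^6$ by Lemma~\ref{lem:main}. Since $f\ge0$, there are at most $2f(\bm x_0)\,t^{-105}$ steps. Each needs one gradient, at most three singular value decompositions, and the construction and evaluation of at most $2d^3$ candidates.
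\end{proof}

\section{Conclusion}

Both theorems of Frandsen and Ge follow from one comparison. If the small singular values of the factors are raised to $t$ while the core moves by $O(t^2)$ toward a better fit, the gain in the loss has order $t^5$ and the cost in the regularizer is $O(t^8)$. The order of a saddle point never has to be determined. Our argument, like the original one, uses the exact low rank of $\ten T$, and it does not address noisy or partially observed tensors. The running time bound is also far too large to explain the behavior of local search in practice.

\end{document}
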